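# Distributed Robust Linear Programming with Constant Memory in Almost Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of processors has to solve a linear program in $d$ variables with uncertain constraints, and each processor can sample only its own constraints. Randomized constraints consensus does this with a memory independent of the accuracy and of the network size, but it comes with no bound on the running time. The known algorithms with a logarithmic number of rounds need a growing memory. We show that constant memory costs almost nothing in time. In our algorithm, a node stores a number of constraints depending on $d$ alone, together with logarithmically many bits. For fixed $d$, a solution with violation probability $\varepsilon$ is reached after $(\log(1/\varepsilon))^{1+o(1)}$ floodings of a directed, time-varying network. This holds for every distribution and regardless of conditioning. The best earlier exponent known to us at constant memory is $d-1$. A second algorithm uses more memory and circulates $O(d^2\log N)$ constraints in total for a sampled problem of size $N$, a factor $d$ fewer than Clarkson's method.

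## 1. Introduction

Constraint exchange methods solve a linear program over a network by passing around a few constraints at a time. Their appeal is that a processor needs very little memory, however large the problem is. This matters most in robust optimization, where there are infinitely many constraints and even a representative sample is large.

In Notarstefano and Bullo (2011), each node repeatedly merges its basis with those of its neighbors. In Carlone et al. (2014), a similar scheme solves a scenario program (Calafiore and Campi, 2005) whose samples are drawn beforehand and stored. The randomized constraints consensus algorithm of Chamanbaz et al. (2017), which is the starting point of this paper, does away with the stored samples. A node draws constraints only to test its candidate, and it retains $d$ of them. If the algorithm halts, its output has violation probability at most $\varepsilon$ with confidence $1-\delta$. That paper does not bound the number of rounds. Its extension (Chamanbaz et al., 2019) enforces termination by eventually freezing a full multisample.

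Round bounds are available for programs with a finite number $N$ of constraints. For a robust program, $N$ is the sample size, which is polynomial in $1/\varepsilon$. The reweighting method of Clarkson (1995) takes $O(d\log N)$ iterations, each collecting $\Theta(d^2)$ constraints. Its distributed and streaming versions (Assadi et al., 2019; Vempala et al., 2020) remember either a weight for every constraint or all past candidates. Recursion on the dimension (Seidel, 1991; Chan and Chen, 2007) avoids this history, but it takes about $(\log N)^{d-1}$ passes. This is the best bound known to us for constant memory. The ellipsoid method has bounded memory, and interior point methods communicate little (Ghadiri et al., 2024). Their cost, however, depends on the conditioning or bit length of the data, over which we have no control here.

The main contribution of this paper is an algorithm with constant memory whose exponent is $1+o(1)$ in every fixed dimension. By a lower bound of Assadi et al. (2019), short messages allow no exponent below one. The algorithm applies Clarkson's method recursively, with a large multiplier as in Assadi et al. (2019), and it rests on two further ideas. First, each subproblem is reduced to a bounded number of cells of a cylindrical decomposition (Dobkin and Lipton, 1976), whose descriptions do not grow with the depth of the recursion. Second, a suspended call refers to constraints by hashed names, which get shorter with the depth. The whole stack then fits in $O(\log N)$ bits, and its geometric content is rebuilt on demand. Rebuilding a stack is a familiar device in small-space geometry (Barba et al., 2015).

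The constants of this algorithm are very large in $d$, so we also give a simple algorithm for large dimension. It uses messages of the size of one basis and reduces the total number of circulated constraints from $O(d^3\log N)$ to $O(d^2\log N)$.

Section 2 states the problem. The constant-memory algorithm is described in Section 3 and analyzed in Section 4. Section 5 treats the second algorithm.

## 2. Problem Formulation

There are $n$ nodes, all of which know a cost vector $c\in\mathbb R^d$ and a compact box $\Theta\subset\mathbb R^d$. Node $i$ alone knows a family $H^i(q)$ of $m$ linear inequalities, called *rows*. They depend measurably on a parameter $q\in\mathbb Q$ with law $\mathbb P$. The problem is

$$\min_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad \theta\text{ satisfies }H^i(q)\quad\forall q\in\mathbb Q,\ i=1,\dots,n.\tag{1}$$

**Assumption 1 (Feasibility).** Problem (1) is feasible.

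No non-degeneracy is assumed, and the feasible set may be a single point.

**Assumption 2 (Flooding time).** The nodes count rounds from a common start. They know their own identifiers, $n$, $m$, and an integer $\Delta$ such that information relayed by every node reaches the whole network within any $\Delta$ consecutive rounds.

For a fixed digraph, $\Delta$ is the diameter. If the union of any $L$ consecutive communication graphs is strongly connected, then $\Delta=nL$ will do. Chamanbaz et al. (2017) use such a bound only to stop, whereas we use it throughout.

**Assumption 3 (Sampler).** A node samples $q$ by evaluating a map $\Gamma$ at a uniformly distributed point of a unit cube, which we call a *seed*.

**Notation.** Logarithms are binary. Points are ordered lexicographically by $(c^T\theta,\theta_1,\dots,\theta_d)$, and this order is written $\preceq$. For a finite set $G$ of rows, $\theta(G)$ is the least point of $\Theta$ satisfying $G$. Adding rows can only increase this point. By Helly's theorem, $G$ has a *basis*, that is, a subset $B$ with $|B|\le d$ and $\theta(B)=\theta(G)$. Among several bases, the *best* is one with the largest point. We will use the following consequence of the definitions: if $B$ is a basis of $G$ and $R\subseteq G$, then

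$$\theta(R)\ne\theta(G)\ \Longrightarrow\ \theta(R)\text{ violates a row of }B.\tag{2}$$

Let $V(\theta)$ be the probability that $\theta$ violates a row of $\bigcup_iH^i(q)$. For $\varepsilon,\delta\in(0,1)$, an *$(\varepsilon,\delta)$-solution* is a random point $\theta_{\rm sol}=\theta(B)$, where $B$ consists of at most $d$ rows of (1), such that

$$\Pr\{V(\theta_{\rm sol})>\varepsilon\}\le\delta.$$

Its cost is at most the optimal cost of (1). A new sample changes the optimum of $B$ with probability $V(\theta_{\rm sol})$. These are the feasibility and optimality guarantees sought in Chamanbaz et al. (2017).

Finally, let $X$ be a sum of $\kappa$-wise independent indicators, with $\kappa\ge4$ even. Bellare and Rompel (1994) prove that $\Pr\{|X-\mathbb EX|\ge x\}\le8\big((\kappa\mathbb EX+\kappa^2)/x^2\big)^{\kappa/2}$. In particular,

$$\Pr\{X=0\}\le 8\,(2\kappa/\mathbb EX)^{\kappa/2}\qquad\text{if }\mathbb EX\ge\kappa.\tag{3}$$

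## 3. Constant-Memory Constraints Consensus

In Sections 3 and 4, all constants may depend on $d$ and on nothing else.

**Samples.** Put $M=\lceil2^{14}d^2nm/(\varepsilon^2\delta)\rceil$. Each node privately draws $5d$ independent seeds $\xi_0,\dots,\xi_{5d-1}$ and defines its samples by

$$q^{(s)}=\Gamma\Big(\sum_{k=0}^{5d-1}s^k\xi_k \bmod 1\Big),\qquad s=1,\dots,M.$$

Samples are regenerated when needed and never stored. Let $H$ be the resulting list of $N=nmM$ rows in the network. Each row has a distinct *label* in $\{0,\dots,N-1\}$, which encodes its node, sample and position. The algorithm computes $\theta(H)$.

**Scans.** All nodes keep identical copies of the state of one computation. Given a test on labelled rows, a *scan* returns the row of $H$ with the smallest label that passes the test, or reports that there is none. To perform it, each node finds its own first passing row. For $\Delta$ rounds it then sends the row with the smallest label it has seen. Further random choices are made by node 1 and flooded, and we count such a flooding as a scan too.

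**Prisms.** Identify the row $\alpha^T\theta\le\beta$ with $z=(\alpha,\beta)\in\mathbb R^{d+1}$. A *form of rank $k$* is a linear function of $z_1,\dots,z_k$ obtained by the following rules.

- Each set $B$ of at most $d$ rows gives the form $z\mapsto\alpha^T\theta(B)-\beta$, of rank $d+1$. It is positive exactly on the rows violated by $\theta(B)$.
- Let $u,u'$ have rank $k\ge2$, with coefficients $u_k,u'_k$ of $z_k$. Their *bracket* has rank $k-1$. It equals $u_ku'-u'_ku$ if $u_k\ne0$, and $u$ otherwise.

A *prism* is a subset of $\mathbb R^{d+1}$ defined by prescribing the signs ($-$, $0$ or $+$) of at most two forms of each rank.

**Frames.** Let $a_0$ be the least power of two that is at least $\log N$. Let $r_j$ be the largest power of two not exceeding

$$\max\big\{2,\ \min\{(a_0/a_j)^{1/2},\ a_j^{\gamma}\}\big\},$$

and put $a_{j+1}=a_j/r_j$. Let $\ell$ be the first index with $a_\ell\le\bar a$. The constants $\gamma$ and $\bar a$ are fixed below.

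A *piece* consists of a prism $\Pi$ and a predicate $\varphi$ on labels. Its members are the rows of $H$ that lie in $\Pi$ and pass $\varphi$.

A *frame* at depth $j$ consists of at most $6d^2$ pieces and a map $\nu$ from labels to the field $\mathbb F_j$ with $2^{3a_j}$ elements. Field elements are also read as bit strings and as integers below $2^{3a_j}$. We call $\nu(h)$ the *name* of the row $h$, and we write $S$ for the union of the pieces. The frame is *good* if $|S|\le2^{a_j}$ and $\nu$ is injective on $S$. The root frame has $S=H$ and uses labels as names, so it is good.

**Cells.** A call at depth $j$ produces $4dr_j$ candidate points, one after another. Consider a piece $(\Pi,\varphi)$ of its frame. Take the forms defining $\Pi$ and the forms of the candidates produced so far by this call, and close this set under brackets. Any prism $\Pi'$ built from the resulting forms defines a *cell*, whose members are the rows that lie in $\Pi'$ and pass $\varphi$. The cell is *valid* if:

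- all its members lie in $\Pi$; and
- each candidate so far violates either all its members or none of them.

A cell is indexed by the number of its piece, its bracket expressions and its signs. Brackets lower the rank, so these expressions have bounded size. The number $Y$ of cells is therefore at most $r_j^{c_0}$, for a constant $c_0\ge1$.

Set $\gamma=1/(2c_0+2)$. Choose an integer $\bar a\ge16$ such that $2^{\sqrt a/4}\ge(64d\sqrt a)^2$ for all $a>\bar a$. For $j<\ell$ we have $r_j\le\sqrt{a_j}\le a_{j+1}$, and

$$r_j^{c_0+1}=O(a_{j+1}),\qquad 2^{a_{j+1}/4}\ge(64dr_j)^2.\tag{4}$$

In Algorithm 1, $C_0$ is a sufficiently large integer constant.

---

**Algorithm 1: Constant-Memory Constraints Consensus**

**Evolution:** Run $\texttt{Solve}_0$ on the root frame to obtain $B$. Scan for a row violated by $\theta(B)$. If there is none, return $\theta_{\rm sol}=\theta(B)$. Otherwise repeat, with the same list $H$.

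**$\texttt{Solve}_\ell$:** Fetch up to $2^{\bar a}$ members of $S$, one per scan, and return a basis of them.

**$\texttt{Solve}_j$ for $j<\ell$:** Put $a=a_j$, $a'=a_{j+1}$, $r=r_j$, $F=2^{a'/4}$, $T=4dr$ and $\kappa=32dr$. For $t=1,\dots,T$, do the following.

(i) **Sampling:**

- Let $v(h)$ be the number of points among $\theta_1,\dots,\theta_{t-1}$ that violate $h$.
- Draw a uniform polynomial $f$ of degree less than $\kappa$ and a uniform affine map $g$, both over $\mathbb F_j$. Define, without listing it,
$$R_t=\{h\in S:\ f(\nu(h))<2^{2a}F^{v(h)+2}\}.\tag{5}$$
- Let $\nu'(h)$ be the first $3a'$ bits of $g(\nu(h))$.
- Turn each valid cell into a piece by adding the inequality in (5) to its predicate, using the common value of $v$ on the cell. Invalid cells give empty pieces.

(ii) **Optimization:** Give every cell multiplicity one, and repeat the following $C_0\log r$ times.

- Draw $6d^2$ cells independently, with probabilities proportional to their multiplicities.
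- Run $\texttt{Solve}_{j+1}$ independently $C_0\log r$ times on the frame formed by their pieces and $\nu'$. Let $B$ be the best answer.
- Find the cells whose pieces contain a row violated by $\theta(B)$. If they carry at most $1/(3d)$ of the total multiplicity, double their multiplicities.

Let $B_t$ be the best basis seen in this step, and put $\theta_t=\theta(B_t)$.

After the last value of $t$, return the best of $B_1,\dots,B_T$.

---

A call holds no rows and no prisms while its child is running. It keeps its bases as lists of names, and it reads a name back by scanning for the first member of $S$ with that name. On a good frame this recovers the original row. On any other frame it gives a fixed member of $S$, which is used instead. Thus every call is well defined and returns a subset of its own set $S$.

## 4. Analysis of the Constant-Memory Algorithm

**Theorem 1.** Let Assumptions 1–3 hold, and put $\Lambda=16+\log\frac{nm}{\varepsilon\delta}$. There is a constant $C$, depending only on $d$, for which the following statements hold.

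1. At all times, a node stores its $5d$ seeds, at most $C$ rows and at most $C\Lambda$ further bits. A message contains at most one row and $C\Lambda$ bits.
2. On a good frame, $\texttt{Solve}_j$ returns a basis of $S$ with probability at least $1/2$.
3. Almost surely, all nodes halt together with $\theta_{\rm sol}=\theta(H)$. The expected number of rounds is at most
$$\Delta\,\Lambda\,\exp\big(C(\log\log\Lambda)^2\big)=\Delta\,\Lambda^{1+o(1)}.$$
4. The point $\theta_{\rm sol}$ is an $(\varepsilon,\delta)$-solution.

**Proof of first statement:**

Store a form of rank $k$ as its expression. This is a binary tree of height $d+1-k$ with at most $d$ rows at each leaf. A form therefore takes at most $d2^d$ rows, *whatever the depth of the recursion*. The prisms of a frame take $O(1)$ rows.

Each active call at depth $j<\ell$ keeps a record containing:

- $f$, $g$ and its loop counters;
- the names of the rows of $B_1,\dots,B_{t-1}$ and of the current best bases of its inner loops;
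- the multiplicities and one violation flag per cell;
- the indices, validity flags and values of $v$ of the cells passed to its child.

The first two items take $O(r_ja_j)$ bits. The last two take $O(Y\log r_j)=O(a_j)$ bits, by (4). Since $r_ja_j\le2a_j+(a_0a_j)^{1/2}$ and $a_j\le2^{-j}a_0$, all the records together take $O(a_0)=O(\Lambda)$ bits.

The name map and the predicates of a frame involve only labels and the records of its ancestors. They can be evaluated with $O(a_0)$ bits of workspace, by computing the successive names of a label from the root downward.

It remains to recover the prisms. Suppose those of the frame at depth $j$ are in memory. Membership in its set $S$ can then be tested, so any candidate of that call is read back in at most $d$ scans. The index of a cell expresses its prism through $O(1)$ such candidates and the forms of one prism at depth $j$. Hence the prism of any cell, and so the whole frame at depth $j+1$, can be built in $O(1)$ scans. The prisms at depth $j$ are then erased.

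When a child returns, the nodes hold its answer and rebuild the frame of the parent in this way, starting from the root. This costs $O(\ell)$ scans, with at most two frames in memory. All other work on cells is done one cell and one candidate at a time. A message carries either one labelled row or $O(a_0)$ random bits.

**Proof of second statement:**

We first show that the pieces made in step (i) have union exactly $R_t$. They are contained in $R_t$ by the definition of validity. For the converse we use the following claim.

*Let $\mathcal F$ be a finite set of forms closed under brackets. Every $z\in\mathbb R^{d+1}$ lies in a prism built from $\mathcal F$ on which all forms of $\mathcal F$ have constant sign.*

We construct the prism by increasing rank. Suppose that the conditions chosen so far fix the signs of all forms of rank less than $k$. A form $u$ of rank $k$ with $u_k=0$ is zero if $k=1$, and otherwise it equals its bracket with itself. Its sign is therefore already fixed.

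Every other form of rank $k$ can be written as $u=u_k(z_k-\rho_u)$, where the root $\rho_u$ is linear in $z_1,\dots,z_{k-1}$. The bracket of two such forms is $u_ku'_k(\rho_u-\rho_{u'})$. So the order of the roots, including ties, is already fixed. For $k=1$, all roots are zero.

If one of these forms vanishes at the given point, prescribe that it vanish. Otherwise prescribe the signs of the forms with the nearest root below and the nearest root above $z_k$, where these exist. This fixes the position of $z_k$ among all the roots, and hence all signs of rank $k$. The claim follows.

Apply the claim to a row $h\in R_t$ belonging to a piece $(\Pi,\varphi)$. The resulting prism is contained in $\Pi$, and the form of each candidate has constant sign on it. It thus defines a valid cell, whose piece contains $h$.

We now use downward induction on $j$. The case $j=\ell$ is clear. For $j<\ell$, give $h$ the weight $F^{v(h)}$, and note that $F^{4r}=2^a$. Since names are distinct on $S$, the events $h\in R_t$ are $\kappa$-wise independent given the past. Their probabilities are $\min\{1,F^{v(h)+2}2^{-a}\}$. We bound the probabilities of four failures at step $t$, given that none occurred earlier.

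*(a) For some $B\subseteq S$ with $|B|\le d$, the rows of $S$ violated by $\theta(B)$ have weight at least $2^a/F$, but none of them lies in $R_t$.*

Fix a set $B$ whose violated rows have this much weight. If one of them is sampled with probability one, the failure cannot occur for $B$. Otherwise their expected number in $R_t$ is at least $F$. By (4) we have $2\kappa\le\sqrt F$, so (3) bounds the probability of missing them all by $8F^{-\kappa/4}=8\cdot2^{-2ad}$. There are at most $2^{(a+1)d}$ sets $B$. Hence (a) has probability at most $16\cdot2^{-a}\le1/F$.

*(b) $|R_t|>F^4=2^{a'}$.*

Each earlier candidate was the optimum of its sample, so the rows it violated had weight less than $2^a/F$. It therefore added less than $2^a$ to the total weight, which is now at most $t2^a$. Thus $\mathbb E|R_t|\le tF^2\le F^3$, and (b) has probability at most $1/F$.

*(c) $|R_t|\le2^{a'}$, but $\nu'$ is not injective on $R_t$.*

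The map $g$ is independent of $R_t$, and two distinct names collide with probability $2^{-3a'}$. Hence (c) has probability at most $2^{-a'}\le1/F$.

*(d) Neither (b) nor (c) occurs, but $\theta_t\neq\theta(R_t)$.*

In this case every child frame is good. By induction, the best of $C_0\log r$ runs on such a frame is wrong with probability at most $r^{-C_0}$.

As long as these answers are right, step (ii) is Clarkson's algorithm with pieces in place of constraints. We recall its analysis. Among $6d^2+1$ independently drawn pieces, at most $d$ change the optimum when removed. By symmetry, the violated pieces carry on average at most a fraction $d/(6d^2+1)$ of the multiplicity. So each repetition doubles with conditional probability at least $1/2$.

Choose at most $d$ pieces covering a basis of $R_t$. By (2), every doubling at a point other than $\theta(R_t)$ affects one of them. After $s$ such doublings,

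$$2^{s/d}\le Y\big(1+\tfrac1{3d}\big)^s,$$

which gives $s\le3d\ln Y=O(\log r)$. Chernoff's bound and a union bound over the repetitions show that (d) has probability at most $1/(4T)$ when $C_0$ is large enough.

The probability of any failure during the call is at most $3T/F+1/4\le1/2$. Suppose that none occurs. Then a row violated by $\theta_t$ has weight less than $2^a/F=F^{4r-1}$ at that step. So every row of $S$ is violated by fewer than $4r$ candidates. If no candidate equalled $\theta(S)$, then by (2) each of the $4dr$ candidates would violate one of the at most $d$ rows of a fixed basis of $S$. This is impossible. Some candidate therefore equals $\theta(S)$, and it is the best one.

**Proof of third statement:**

Put $\lambda=\log a_0$ and $\lambda_j=\log a_j$. By the choice of $r_j$,

$$\lambda_j-\lambda_{j+1}\ge\max\big\{1,\ \tfrac12\min\{(\lambda-\lambda_j)/2,\ \gamma\lambda_j\}\big\}.$$

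At each depth, either $\lambda-\lambda_j$ grows by a factor of at least $5/4$, or $\lambda_j$ is multiplied by at most $1-\gamma/2$. Both quantities are monotone, and they lie in $[1,\lambda]$ for $j\ge1$. Hence $\ell=O(\log\lambda)$.

Let $\sigma_j$ be the largest number of scans made by a call at depth $j$, on any frame, including those of its descendants. Building a cell, checking its validity and testing its piece take $O(T)$ scans. Doing so for all cells takes $O(r_j^{c_0+1})=O(a_{j+1})$ scans. The call has $O(r_j\log^2r_j)$ children, and each is followed by a rebuilding. Therefore

$$\sigma_j\le O(\lambda^2)\,r_j\,(\sigma_{j+1}+a_{j+1}+\ell),\qquad\sigma_\ell=O(1).$$

Set $x_j=\sigma_j/((\ell+1)a_j)$. Since $a_j=r_ja_{j+1}$, we get $x_j\le O(\lambda^2)(x_{j+1}+1)$. Consequently

$$\sigma_0\le a_0(\ell+1)\,O(\lambda^2)^{\ell+1}=a_0\exp\big(O(\log^2\lambda)\big).$$

The final scan accepts $B$ exactly when $\theta(B)=\theta(H)$. By the second statement, the expected number of runs is at most two. Each scan takes $\Delta$ rounds and $a_0=O(\Lambda)$, which gives the bound. The nodes hold identical states, so they halt together.

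**Proof of fourth statement:**

For any $5d$ distinct indices $s$, the integer matrix $(s^k)$ is a nonsingular Vandermonde matrix. It induces a surjective endomorphism of the torus, which preserves the uniform measure. Thus the samples of a node are $5d$-wise independent with law $\mathbb P$.

Call the $s$-th samples of all the nodes together the $s$-th *scenario*. The nodes are independent, so the scenarios are also $5d$-wise independent.

Let $V_i(\theta)$ be the probability that $\theta$ violates $H^i(q)$. If $V(\theta)>\varepsilon$, then $\sum_iV_i(\theta)>\varepsilon$. The point $\theta$ then violates a given scenario with probability

$$1-\prod_i(1-V_i(\theta))\ge1-e^{-\varepsilon}\ge\varepsilon/2.$$

Fix at most $d$ labels, let $B$ be their rows, and condition on the scenarios containing them. The remaining scenarios are $4d$-wise independent, with unchanged laws. If $V(\theta(B))>\varepsilon$, the expected number of them violated by $\theta(B)$ is at least $\varepsilon M/4$. By (3), none is violated with probability at most $8(32d/(\varepsilon M))^{2d}$.

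One of the at most $(2nmM)^d$ choices of labels gives a basis of $H$, whose point violates no scenario. Therefore

$$\Pr\{V(\theta(H))>\varepsilon\}\le8\left(\frac{2^{11}d^2nm}{\varepsilon^2M}\right)^{d}\le\delta.\qquad\blacksquare$$

**Remark 1 (Streaming).** A scan is one pass over $H$. The first three statements thus solve any feasible linear program with $N$ rows in a box, in fixed dimension, in $(\log N)^{1+o(1)}$ expected passes. The memory is $O(1)$ rows and $O(\log N)$ bits. No information is packed into real numbers, since each test evaluates $O(1)$ rational functions of bounded degree in the input data. For $b$-bit data the workspace is $O(b+\log N)$ bits, and the number of passes does not depend on $b$.

**Remark 2 (The exponent one).** Theorem 10 of Assadi et al. (2019) concerns linear programs with two variables and $N$ rows, split between two sites. Solving them in $r$ rounds with probability $2/3$ requires $\Omega(N^{1/(2r)}/r^2)$ bits. Let each site sample its rows uniformly, and take $\varepsilon=1/(2N)$ and $\delta=1/3$. An $(\varepsilon,\delta)$-solution is then exact with probability at least $2/3$. If the link is active once every $\Delta$ rounds, messages of polylogarithmic length force $\Omega\big(\Delta\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ rounds, even with unlimited memory.

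## 5. A Variant for Large Dimension

When $d$ is large, it is better to remember the past candidates and economize on communication. In this section all constants are absolute. Put

$$W=\frac2\varepsilon\Big(d\ln4+\ln\frac1\delta\Big),\qquad K=\lceil\log(nmW)\rceil,$$

and let $w_0=0$ and $w_k=2^{k-K}W$ for $1\le k\le K$.

---

**Algorithm 2: Constraints Consensus with Delayed Release**

**Initialization:** Set $R=\emptyset$ and $\theta_1=\theta(\emptyset)$.

**Evolution:** For phases $t=1,\dots,T$, where $T=dK$:

(i) **Verification:** For each level $k=1,\dots,K$, node $i$ draws a Poisson number of rows, with mean $m(w_k-w_{k-1})$. Each is a uniformly chosen row of $H^i(q)$ for a fresh $q$. A row of level $k$ is *released* if it is violated by $\theta_t$ and by exactly $k-1$ earlier candidates. All other rows are discarded at once.

(ii) **Optimization:** Flood the released rows, add them to $R$, and set $\theta_{t+1}=\theta(R)$.

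**Output:** $\theta_{\rm sol}=\theta_{T+1}$.

---

Flooding proceeds in blocks of $\Delta$ rounds. In each round, a node sends the $d$ lexicographically smallest released rows that it knows and has not yet added. At the end of a block, every node knows the $d$ smallest such rows in the network and adds them. The first block yielding fewer than $d$ rows ends the phase.

Let $\mu$ be the sum of the laws of the $nm$ uncertain rows. Then $V(\theta)\le\mu\{h:\theta\text{ violates }h\}$.

**Theorem 2.** Under Assumptions 1–3, the following statements hold.

1. The common output of Algorithm 2 has the law of $\theta(G)$, where $G$ is a Poisson process of rows with intensity $W\mu$.
2. The output is an $(\varepsilon,\delta)$-solution.
3. The expected number of rows released in the whole network is at most $3d^2K+2$. With messages of $d$ rows, the expected number of rounds is at most $\Delta(4dK+2)$.

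**Proof of first statement:**

The pairs (row, level) drawn in phase $t$ form a Poisson process $G_t$. Its intensity $\bar\mu$ equals $(w_k-w_{k-1})\mu$ on level $k$. Let $v_t(h)$ count the points among $\theta_1,\dots,\theta_t$ that violate $h$, and put

$$E_t=\{(h,k):k\le v_t(h)\}.$$

Phase $t$ releases the points of $G_t$ in $E_t\setminus E_{t-1}$.

Take one more independent copy $G_{T+1}$. Let $G^{(t)}$ consist of the points released before phase $t$ and the points of $G_t$ outside $E_{t-1}$. Given the earlier phases, $E_t$ is fixed. Passing from $G^{(t)}$ to $G^{(t+1)}$ only replaces the part outside $E_t$ by an independent copy, so it preserves the law. Hence $G=G^{(T+1)}$ is Poisson with intensity $\bar\mu$, and

$$\theta_{t+1}=\theta(G\cap E_t)\qquad(1\le t\le T).\tag{6}$$

A point of $G$ with level $k$ is released at its $k$-th violation and is never violated again. The rows of a basis of $G$ are thus violated at most $dK=T$ times in total. By (2), one of the $T+1$ candidates equals $\theta(G)$. By monotonicity, so does the last.

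**Proof of second statement:**

We use the block argument of Bousquet et al. (2020). Split $G$ uniformly at random into $2d$ independent Poisson processes. Some $d$ of them contain a basis, and their optimum satisfies the other $d$. For a fixed choice of $d$ parts, the probability that their optimum has $V>\varepsilon$ and satisfies the other parts is at most $e^{-\varepsilon W/2}$. A union bound gives $4^de^{-\varepsilon W/2}=\delta$.

**Proof of third statement:**

The idea is to apply the leave-one-out argument (Gärtner and Welzl, 2001; Calafiore and Campi, 2005) to the entire trajectory at once. Equation (6) defines $(\theta_1,\dots,\theta_T)$ for every finite configuration $G$. Call $x\in G$ *essential* if its removal changes this trajectory.

Fix a basis of each set $G\cap E_t$. By induction on $t$, removing a point outside all these bases changes nothing. So at most $dT$ points are essential.

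Put $E(G)=E_T$ and $Z(G)=\{(h,k):k<v_T(h)\}$. We saw above that $G\cap Z(G)=\emptyset$. Hence any $x\in G$ that lies in $Z(G-x)$ is essential. The Mecke formula (Last and Penrose, 2017) states that, for measurable $\psi\ge0$,

$$\mathbb E\sum_{x\in G}\psi(x,G-x)=\mathbb E\int\psi(x,G)\,d\bar\mu(x).$$

Taking $\psi$ to be the indicator of $x\in Z(G)$ gives $\mathbb E\,\bar\mu(Z(G))\le dT$.

Since $nmw_1\le2$ and $w_k=2w_{k-1}$ for $k\ge2$, we have

$$\bar\mu(E(G))\le2+2\bar\mu(Z(G)).$$

A released point $x$ is either essential or in $E(G-x)$. A second use of the Mecke formula gives

$$\mathbb E|G\cap E(G)|\le dT+\mathbb E\,\bar\mu(E(G))\le3dT+2.$$

A phase releasing $s$ rows uses at most $s/d+1$ blocks. The expected total is therefore at most $4T+2$ blocks. $\blacksquare$

**Remark 3 (Exact programs).** If $\mathbb Q$ is a single point, taking $\varepsilon=1/2$ gives the exact optimum with probability $1-\delta$. With a coordinator, $n$ sites and $b$-bit coefficients, Algorithm 2 uses $\tilde O(nd^3b)$ expected bits. This removes the second term from the bound $\tilde O(nd^3b+d^4b)$ of Vempala et al. (2020). For two-party feasibility, Braverman et al. (2019) obtain $\tilde O(d^2\log N)$ bits when all rows come from a commonly known list of size $N$. No such list is needed here.

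## 6. Conclusions

A network can solve a robust linear program in an almost logarithmic number of floodings while each node stores a number of constraints that depends only on the dimension. With logarithmic memory, $O(d\log N)$ floodings of one basis each suffice.

Algorithm 1 is a complexity result. Its constants are very large in $d$, and each scan regenerates a number of samples polynomial in $nm/(\varepsilon\delta)$. Neither algorithm has been tested numerically, and both rely on a common round counter. We have not removed the factor $\exp(C(\log\log\Lambda)^2)$ from Theorem 1, and we do not know whether its constants can be made polynomial in $d$.

## References

Assadi, S., Karpov, N., and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. *PODS*. arXiv:1903.05617.

Barba, L., Korman, M., Langerman, S., Sadakane, K., and Silveira, R. (2015). Space–time trade-offs for stack-based algorithms. *Algorithmica*, 72.

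Bellare, M. and Rompel, J. (1994). Randomness-efficient oblivious sampling. *FOCS*.

Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.

Braverman, M., Kol, G., Moran, S., and Saxena, R. (2019). Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.

Calafiore, G. and Campi, M. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102.

Carlone, L., Srivastava, V., Bullo, F., and Calafiore, G. (2014). Distributed random convex programming via constraints consensus. *SIAM Journal on Control and Optimization*, 52.

Chamanbaz, M., Notarstefano, G., and Bouffanais, R. (2017). Randomized constraints consensus for distributed robust linear programming. arXiv:1706.00488.

Chamanbaz, M., Notarstefano, G., Sasso, F., and Bouffanais, R. (2019). Randomized constraints consensus for distributed robust mixed-integer programming. arXiv:1907.04691.

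Chan, T. and Chen, E. (2007). Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 37.

Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42.

Dobkin, D. and Lipton, R. (1976). Multidimensional searching problems. *SIAM Journal on Computing*, 5.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25.

Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. *STOC*. arXiv:2403.19146.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Notarstefano, G. and Bullo, F. (2011). Distributed abstract optimization via constraints consensus: theory and applications. *IEEE Transactions on Automatic Control*, 56.

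Seidel, R. (1991). Small-dimensional linear programming and convex hulls made easy. *Discrete & Computational Geometry*, 6.

Vempala, S., Wang, R., and Woodruff, D. (2020). The communication complexity of optimization. *SODA*. arXiv:1906.05832.
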